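# A Deterministic Almost-Cubic Algorithm for the Half-Trek Criterion in Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structural causal model (SCM) is described by a mixed graph with $n$ nodes, $m_1$ bidirected edges and $m_2$ directed edges. The half-trek criterion (HTC) is the standard sufficient condition for the generic identifiability of its coefficients. The fastest algorithm known for it, due to Briefs and Bläser [2026], is randomized and takes time $\mathcal O(n^3+n^2m_2)$. Its extension to the edgewise criterion loses a factor exponential in the indegree. We give a deterministic algorithm with running time $n^{1+o(1)}(n+m_1+m_2)$. This lowers the worst case from $\mathcal O(n^4)$ to $n^{3+o(1)}$. Within the same time, the algorithm identifies all edges covered by the edgewise criterion, for any indegree. For graphs with $\mathcal O(n)$ edges, an elementary version takes time $\mathcal O(n^2)$, and we show that this exponent is optimal under the Strong Exponential Time Hypothesis. For dense graphs, we show that the HTC is at least as hard as triangle detection.

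## 1 Introduction

When an experiment is impossible, a causal effect has to be inferred from observations together with assumptions on how the data arise. Structural causal models [Pearl, 2009] record such assumptions in a graph. In a linear SCM, each variable is a linear combination of its parents plus a Gaussian error. Directed edges carry the unknown coefficients $\lambda_{w,v}$, and bidirected edges indicate which errors may be correlated. The identification problem asks which coefficients are determined by the covariance matrix $\Sigma$ of the variables.

### 1.1 Generic identification

An identifying formula typically has a denominator. For example, an instrument $z$ for the edge $w\to v$ gives $\lambda_{w,v}=\sigma_{z,v}/\sigma_{z,w}$, which says nothing when $\sigma_{z,w}=0$. One therefore calls a coefficient *generically identifiable* if $\Sigma$ determines it for all parameter values outside a null set. This property depends only on the graph.

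### 1.2 Algorithms for generic identification

Complete methods use Gröbner bases [García-Puente et al., 2010] or the theory of the reals [Dörfler et al., 2024] and do not scale to large graphs. Practice relies on sufficient conditions, above all the HTC of Foygel et al. [2012]. Their algorithm performs $\mathcal O(n^2)$ max-flow computations and takes time $\mathcal O(n^5)$.

Chen [2016] and Weihs et al. [2018] extend the HTC to subsets of the edges entering a node. For acyclic graphs, Kumor et al. [2019] check this edgewise criterion in polynomial time and strengthen it to instrumental cutsets. Auxiliary cutsets [Kumor et al., 2020] are stronger still, and we do not treat them here.

The closest work is that of Briefs and Bläser [2026]. They replace the flows by randomized rank computations and keep one growing matrix per node, so that a failed attempt is never repeated from scratch. This gives time $\mathcal O(n^3+n^2m_2)$ for the HTC (their Theorem 4), and $2^d$ times as much for the edgewise criterion at maximum indegree $d$ (their Lemma 5).

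Faster static subroutines do not bring either algorithm down to cubic time. Almost-linear max-flow [Chen et al., 2025] turns the first bound into $n^{4+o(1)}$. The exponent of matrix multiplication is now known to be at most $9/4$ [OpenAI, 2026, Pass, 2026], but even a single matrix product per node then gives a bound of $n^{13/4+o(1)}$.

### 1.3 Dynamic matchings and flows

Bosek et al. [2014] maintain a maximum bipartite matching while the vertices of one side arrive, in total time $\mathcal O(\sqrt n\,m)$. Chen et al. [2024] detect, in almost-linear total time, when the flow in a growing network reaches a given threshold. For shrinking networks, van den Brand et al. [2024] introduce a dual interior point method driven by a dynamic min-ratio cut data structure. Li [2026] and Li and Wice [2026] use that data structure to minimize simpler energy functions. We use the same data structure, and our descent argument follows the pattern of these three papers.

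### 1.4 Our results

Put $m=n+m_1+m_2$. Our main result (Theorem 3) is a deterministic algorithm for the HTC with running time $n^{1+o(1)}m$. In the same time it evaluates a cutset rule, which is sound and strictly stronger than the edgewise criterion. The last column below thus refers, in our rows, to a superset of the edges found by the edgewise criterion.

| Algorithm | Type | HTC | Edgewise |
|---|---|---|---|
| Briefs and Bläser | randomized | $\mathcal O(n^2(n+m_2))$ | $\mathcal O(2^dn^2(n+m_2))$ |
| Theorem 3 | deterministic | $n^{1+o(1)}m$ | $n^{1+o(1)}m$ |
| Corollary 1 | deterministic, elementary | $\mathcal O(m\min\{n+m_2,n^{3/2}\})$ | $\mathcal O(m(n+m_2))$ |
| Theorem 4(b) | randomized | $\mathcal O(n^{2.26}+n^{1.13}m_2)$ | same |
| Theorem 4(c), acyclic graphs | randomized | $(n+m_2)^{2+o(1)}$ | same |

The bound of Briefs and Bläser does not depend on $m_1$. Neither do those of Theorem 4, so we gain a polynomial factor for every combination of $m_1$ and $m_2$. Theorems 5 and 6 give conditional lower bounds.

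For the plain HTC, the bound $n^{1+o(1)}m$ can also be reached by running the threshold algorithm of Chen et al. [2024] on the $n$ networks of Foygel et al. We have not seen this consequence stated. That route only reveals when a flow becomes full. The edgewise results and Theorem 4 need a canonical minimum cut after every step, and our algorithm maintains it explicitly.

We report no implementation. The data structure behind Theorem 3 is of theoretical interest, whereas Corollary 1 uses only augmenting paths.

### 1.5 Organization of the paper

Section 2 fixes the notation. Section 3 expresses the criteria through tight sets in Hall's theorem. Section 4 gives the algorithm and Section 5 the lower bounds. Appendix A proves Theorem 4.

## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph without loops, with directed edges $D$ and bidirected edges $B$. Directed cycles are allowed. We write $\mathrm{pa}(v)$, $\mathrm{ch}(v)$ and $\mathrm{sib}(v)$ for the parents, children and bidirected neighbors of $v$, and set
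$$d_v=|\mathrm{pa}(v)|,\qquad N_v=\{v\}\cup\mathrm{sib}(v),\qquad F_v=\{v\}\cup \mathrm{ch}(v).$$
The matrix $\Lambda$ has an indeterminate for each directed edge. The symmetric matrix $\Omega$ has one for each bidirected edge and each diagonal position. All other entries are zero. Define
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},\qquad A=(I-\Lambda)^T\Sigma=\Omega(I-\Lambda)^{-1}.$$
A single subscript on a matrix selects rows.

A *trek* from $y$ to $w$ consists of a left directed walk ending in $y$ and a right directed walk ending in $w$, whose first nodes are equal or joined by a bidirected edge. It is a *half-trek* if the left walk has no edge. A half-trek from $y$ is thus given by a directed walk starting in $N_y$. The nodes reachable in this way form the set $\mathrm{htr}(y)\supseteq N_y$.

Half-treks have *no sided intersection* if they come from distinct nodes and their right walks are pairwise disjoint. Let $\rho(Y,W)$ be the largest number of half-treks from $Y$ to $W$ with no sided intersection.

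**Lemma 1** (Briefs and Bläser, 2026, Lemma 1, applied to all minors)**.** *Over the field of rational functions in the parameters, $\operatorname{rank}A_{Y,W}=\rho(Y,W)$ for all $Y,W\subseteq V$.*

Let $K\subseteq D$ be the set of edges identified so far. The nodes *eligible* for $v$ are
$$E_v(K)=\{y\notin N_v : (h\to y)\in K\text{ for all }h\in\mathrm{pa}(y)\cap\mathrm{htr}(v)\}.$$
The two established criteria enlarge $K$ as follows.

**Half-trek rule.** If $\rho(E_v(K),\mathrm{pa}(v))=d_v$, add all edges into $v$. We then say that $v$ is *solved*.

**Edgewise rule.** Add the edges from $W\subseteq\mathrm{pa}(v)$ to $v$ if there is a set $Y\subseteq V\setminus N_v$ such that

1. $\rho(Y,W)=|Y|=|W|$, and
2. each trek from a node $y\in Y$ to $v$ ends in an edge $s\to v$ with $s\in W$ or $(s\to v)\in K$, or begins with an edge $y\leftarrow h$ that belongs to $K$.

Starting from $K=\emptyset$ and applying the respective rule exhaustively yields sets $K_{\rm htc}\subseteq K_{\rm edge}$ [Weihs et al., 2018]. Under the half-trek rule, a node $y\notin N_v$ is eligible exactly if it is solved or lies outside $\mathrm{htr}(v)$, as in the original formulation. Running times refer to a Word-RAM with words of $\mathcal O(\log n)$ bits.

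## 3 An equivalent criterion in terms of tight sets

We first remove the search over subsets $W$ from the edgewise rule.

**Cutset rule.** Add $w\to v$ if $\rho(E_v(K),\mathrm{pa}(v)\setminus\{w\})<\rho(E_v(K),\mathrm{pa}(v))$.

By Lemma 1, the rule applies exactly if the unit vector $e_w$ lies in the row space of $A_{E_v(K),\mathrm{pa}(v)}$. This property persists when rows are added, so exhaustive application yields a well-defined set $K_{\rm cut}$. The idea is that of the instrumental cutsets of Kumor et al. [2019]. Since they consider acyclic graphs, we prove what we need.

**Proposition 1.** *Every edge in $K_{\rm cut}$ is generically identifiable, and $K_{\rm edge}\subseteq K_{\rm cut}$. The inclusion can be strict.*

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb R$ by the entries of $\Sigma$. We show by induction that the coefficient of each added edge lies in $\mathbb K$, which implies generic identifiability. Suppose that the rule adds $w\to v$. Write $E=E_v(K)$ and $O=V\setminus\mathrm{htr}(v)$. For $y\in E$, the row
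$$\tilde A_y=\Sigma_y-\sum_{h\in\mathrm{pa}(y)\cap\mathrm{htr}(v)}\lambda_{h,y}\Sigma_h$$
has entries in $\mathbb K$. The set $O$ is closed under taking parents and is contained in $E$. Hence $\tilde A_O=\Sigma_O$ and $A_O=(I-\Lambda_{O,O})^T\Sigma_O$. Moreover, each $\tilde A_y-A_y$ is a combination of rows of $\Sigma_O$. So $\tilde A_E$ and $A_E$ have the same row space.

Since $A(I-\Lambda)=\Omega$ and $E\cap N_v=\emptyset$, every vector $a$ in this space satisfies $a_v=\sum_{s\in\mathrm{pa}(v)}a_s\lambda_{s,v}$. The linear system $c^T\tilde A_{E,\mathrm{pa}(v)}=e_w$ is solvable and has coefficients in $\mathbb K$, so it has a solution $c$ over $\mathbb K$. Then $\lambda_{w,v}=c^T\tilde A_{E,v}\in\mathbb K$.

For the inclusion, suppose inductively that $K\subseteq K_{\rm cut}$ and that the edgewise rule applies to $v,W,Y$. Let $W_0=\{s:(s\to v)\in K\}$. Discarding the half-treks that end in $W_0$, we may assume $W\cap W_0=\emptyset$.

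If $y\in Y$ has a parent $h\in\mathrm{htr}(v)$, then some trek from $y$ to $v$ begins with $y\leftarrow h$ and has a trivial right walk. Condition 2 gives $(h\to y)\in K$. Thus $Y\subseteq E_v(K)$. Next, a half-trek from $y\in Y$ to $s\in\mathrm{pa}(v)$ can be extended by $s\to v$, and condition 2 gives $s\in W\cup W_0$. So the rows $A_{Y,\mathrm{pa}(v)}$ vanish outside $W\cup W_0$. The row space of $A_{E_v(K_{\rm cut}),\mathrm{pa}(v)}$ contains these rows and all $e_s$ with $s\in W_0$. As $A_{Y,W}$ is invertible, it contains $e_w$ for all $w\in W$.

For strictness, take the edges $z\to w_1$, $z\to c$, $c\to w_2$, $c\to w_3$, together with $w_i\to v$ and $w_i\leftrightarrow v$ for $i=1,2,3$. The cutset rule identifies $w_1\to v$. A first application of the edgewise rule at $v$ would need $\emptyset\ne Y\subseteq\{z,c\}$, and hence $w_2,w_3\in W$. But $\rho(\{z,c\},\{w_2,w_3\})=1$. □

We now pass to matchings. A family of subsets of $V$, possibly with repetitions, is *matchable* if it has a system of distinct representatives. The matchable subfamilies of a family $\mathcal F$ form a matroid [Edmonds and Fulkerson, 1965], whose rank we denote by $\nu(\mathcal F)$.

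For a matchable family $\mathcal S$, call $X\subseteq V$ *tight* if exactly $|X|$ members of $\mathcal S$ are contained in $X$. Let $Z(\mathcal S)$ be the union of all tight sets. This set is part of the decomposition of Dulmage and Mendelsohn [1958], and the next lemma is standard.

**Lemma 2.** *Let $\mathcal S$ be matchable. Then $Z(\mathcal S)$ is tight. The family $\mathcal S+S$ is matchable if and only if $S\not\subseteq Z(\mathcal S)$, and in this case $Z(\mathcal S)\subseteq Z(\mathcal S+S)$.*

*Proof.* Let $f(X)$ be $|X|$ minus the number of members contained in $X$. By Hall's theorem, matchability means $f\ge0$. Since $f$ is submodular, its zeros are then closed under union. Adding $S$ makes $f$ negative somewhere exactly if a tight set contains $S$. Otherwise all tight sets remain tight. □

For $Y,W\subseteq V$, let $\mathcal F(Y,W)$ consist of the sets $F_u$ for $u\notin W$ and the sets $N_y$ for $y\in Y$. The following is the correspondence between linkings and matchings of Ingleton and Piff [1973], adapted to half-treks.

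**Lemma 3.** $\nu(\mathcal F(Y,W))=n-|W|+\rho(Y,W)$.

*Proof.* Take $\rho(Y,W)$ half-treks with no sided intersection. Shorten their right walks to paths that meet $W$ only in their last node. For a half-trek from $y$, represent $N_y$ by the first node of its path. For $u\notin W$, represent $F_u$ by the successor of $u$ if $u$ lies on a path, and by $u$ otherwise. These representatives are distinct, which proves "$\ge$".

Conversely, the sets $F_u$ with $u\notin W$ are matchable, so some largest matchable subfamily contains them all. Fix representatives for it. For each $N_y$ in this subfamily, let $u_0$ be its representative. As long as $u_i\notin W$, let $u_{i+1}$ be the representative of $F_{u_i}$. Each node represents at most one member, so no node occurs twice, within one sequence or in two of them. The sequences are therefore disjoint directed paths ending in $W$. This proves "$\le$". □

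**Theorem 1.** *Let $v\in V$ and $Y\subseteq V$, and let $\mathcal S$ be a maximal matchable subfamily of $\mathcal F(Y,\mathrm{pa}(v))$. Then*

1. *$\rho(Y,\mathrm{pa}(v))=d_v$ if and only if $|\mathcal S|=n$, and*
2. *for $w\in\mathrm{pa}(v)$, we have $\rho(Y,\mathrm{pa}(v)\setminus\{w\})<\rho(Y,\mathrm{pa}(v))$ if and only if $F_w\subseteq Z(\mathcal S)$.*

*Proof.* The first claim is Lemma 3. Removing $w$ from $\mathrm{pa}(v)$ adds the member $F_w$ to the family. By Lemma 3, $\rho$ drops exactly if $\nu$ stays the same. This happens exactly if $\mathcal S+F_w$ is not matchable. Now apply Lemma 2. □

## 4 An almost-cubic algorithm for the half-trek criterion

Like Briefs and Bläser, we keep one growing object per node and process newly eligible nodes from a queue. Our object is a matchable family $\mathcal S_v$ together with the set $Z_v=Z(\mathcal S_v)$. This set tells us both which eligible nodes are useful and which edges are identified.

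**Algorithm 1** (half-trek mode or cutset mode)

1. Set $K=\emptyset$. For each $v$, compute $\mathrm{htr}(v)$ and let $\mathcal S_v$ consist of the sets $F_u$ with $u\notin\mathrm{pa}(v)$.
2. For each $y$ and then each $v$ with $y\notin N_v$, set $t(v,y)=|\mathrm{pa}(y)\cap\mathrm{htr}(v)|$. If this is zero, append $(v,y)$ to a queue.
3. While the queue is not empty, remove its first pair $(v,y)$ and do the following.
   - (a) **Test** whether $N_y\subseteq Z_v$. If so, continue with the next pair.
   - (b) Insert $N_y$ into $\mathcal S_v$ and update $Z_v$.
   - (c) In half-trek mode, add all edges into $v$ to $K$ if $|\mathcal S_v|=n$. In cutset mode, add all edges $w\to v$ with $F_w\subseteq Z_v$.
   - (d) For each new edge $w\to v$ of $K$ and each $v'$ with $w\in\mathrm{htr}(v')$ and $v\notin N_{v'}$, decrement $t(v',v)$. Append $(v',v)$ when the counter reaches zero.
4. Output $K$.

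### 4.1 Maintaining the tight set

We use the following data structure of van den Brand et al. [2024, Definition 5.2 and Theorem 5.4], in the form given by Li and Wice [2026, Definition 12 and Theorem 13].

**Lemma 4** (Dynamic min-ratio cut)**.** *Consider a connected undirected multigraph with at most $\mu$ vertices and edges. It has edge weights $c_e\in[1/U,U]$, a gradient $g$ on the vertices with entries in $[-U,U]$ and sum zero, and vertex potentials $\pi$, where $U=\mu^{\mathcal O(1)}$. Fix a threshold $\varepsilon>0$. For some $\alpha=\mu^{o(1)}$, $\alpha\ge1$, a deterministic data structure supports the following in amortized time $\mu^{o(1)}$ per operation and returned edge.*

- *It can insert or delete an edge, move gradient from one vertex to another, and read a potential.*
- *It maintains numbers $\hat g\le 0<\hat c$ and an implicit vertex set $C$ such that $g(C)=\hat g$, $c(\partial C)\le\hat c$ and $\hat g/\hat c\le\alpha^{-1}\min_X g(X)/c(\partial X)$. The minimum ranges over all nontrivial cuts.*
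- *For $0<\eta\le1/\hat c$, the operation $\mathrm{Toggle}(\eta)$ adds $\eta$ to the potentials in $C$. It returns a set of edges that includes each $e=ab$ for which $c_e(\pi_a-\pi_b)$ has changed by at least $\varepsilon$ since $e$ was inserted or last returned.*

*In total, $k$ toggles return at most $\mu^{o(1)}k/\varepsilon$ edges.*

**Proposition 2.** *Suppose that subsets of $V$ are inserted one at a time into an initially empty family $\mathcal S$ that remains matchable. Let a bound $\mu\ge\max\{100,\,4n+\sum_S|S|\}$ be given, where the sum is over all insertions. Then $Z(\mathcal S)$ can be maintained explicitly and deterministically in total time $\mu^{1+o(1)}$.*

The idea is to keep a point near the minimum of a barrier function. The linear part of this function charges nothing for lifting a tight set together with the members it contains. So the barrier pushes the elements of $Z$ far up, while all other elements stay low.

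*Proof.* Put $\Theta=\mu^4$, $\Gamma=6\mu\ln\mu$ and $\varepsilon=1/(50\alpha)$. Since $\mu\ge100$, we have $\Theta>8\Gamma^2$.

*The barrier function.* There is a variable $x_u$ for each $u\in V$ and a variable $x_S$ for each member $S$. Every variable is zero when it is created. We keep the following *slacks* positive:
$$1+x_a\ \text{ and }\ \Theta-x_a\quad\text{for each variable }x_a,\qquad\quad 2+x_u-x_S\quad\text{for }u\in S\in\mathcal S.$$
Denote them by $s_e$. Since $|\mathcal S|\le n$, there are at most $\mu$ slacks. When all are positive, each is below $\Theta+3$. Define
$$\phi(s)=\frac1s+\ln\frac{\mu^5}{s},\qquad \psi(s)=-\phi'(s)=\frac1s+\frac1{s^2},$$
$$L(x)=2n+\sum_{u\in V}x_u-\sum_{S\in\mathcal S}x_S,\qquad \Phi(x)=L(x)+\sum_e\phi(s_e).$$
For $0<s<\Theta+3$ we have
$$\phi(s)\ge1+1/s=s\psi(s).\tag{1}$$
For any system of distinct representatives $u(S)$,
$$L(x)=\sum_{S\in\mathcal S}\bigl(2+x_{u(S)}-x_S\bigr)+\sum_{u\text{ unused}}(2+x_u),\tag{2}$$
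and all terms are positive. In particular, $0<L\le\Phi$.

An insertion leaves $L$ unchanged. Every slack is at least $1$ when it is created, so it adds at most $1+5\ln\mu$ to $\Phi$. The initial value of $\Phi$ and all increases due to insertions therefore sum to at most
$$2n+\mu(1+5\ln\mu)\le\Gamma.\tag{3}$$

*The data structure.* We apply Lemma 4 to a graph with a root $r$, the vertices $V$, and $n$ vertices reserved for future members. A variable is represented as $x_a=\pi_a-\pi_r-o_a$, where the offset $o_a$ is chosen at its creation to make it zero. Each slack is then a constant plus a difference of two potentials, and we represent it by an edge between these two vertices. Until a reserved vertex is used, it has gradient zero and is joined to $r$ by a temporary edge of weight $1$.

For each slack we store its value $\bar s_e$ at the time when its edge was created or last returned. We give the edge a weight with
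$$\psi(\bar s_e)\le c_e\le(1+\varepsilon)\psi(\bar s_e).$$
Let $g$ be the gradient, with respect to $\pi$, of the affine function $L-\sum_ec_es_e$. This function depends only on differences of potentials, so $g$ sums to zero. Creating a variable, creating a slack, and refreshing a stored value each take $\mathcal O(1)$ operations.

After every insertion we repeat the following step as long as $\hat g/\hat c\le-1/(2\alpha)$. Call $\mathrm{Toggle}(\eta)$, where $\eta$ is the power of two with $\varepsilon/2<\eta\hat c\le\varepsilon$, and refresh all returned edges. We *report* an element $u$ when the stored value of the slack $1+x_u$ exceeds $\Gamma$ for the first time.

*Running time.* Before a step, $c_e|s_e-\bar s_e|\le\varepsilon$ for all $e$. The step changes the slacks by amounts $\delta_e$ with $\sum_ec_e|\delta_e|\le\eta\hat c\le\varepsilon$. Since $c_e\ge1/\bar s_e$, we have $|s_e-\bar s_e|\le2\varepsilon\bar s_e$ along the whole step. Hence the slacks stay positive. Moreover, $\psi(s_e)/\psi(\bar s_e)$ stays between $(1+2\varepsilon)^{-2}$ and $(1-2\varepsilon)^{-2}$. As $\varepsilon\le1/50$, this gives
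$$|\psi(s_e)-c_e|\le5\varepsilon c_e.\tag{4}$$
Integrating along the step shows that $\Phi$ changes by at most
$$\eta\hat g+5\varepsilon\sum_ec_e|\delta_e|\le\eta\hat c\,(-25\varepsilon+5\varepsilon)<-10\varepsilon^2 .$$
By (3), $\Phi\le\Gamma$ holds at all times, and there are at most $\Gamma/(10\varepsilon^2)=\mu^{1+o(1)}$ steps altogether. They return $\mu^{1+o(1)}$ edges.

By (1), every slack is at least $1/\Gamma$. So the weights and gradients satisfy the bounds of Lemma 4, and the weights can be rounded to $\mathcal O(\log\mu)$ bits. In a step, $\hat c$ lies between the smallest weight and $2\alpha|\hat g|$. Hence $\eta$ and the potentials also have $\mathcal O(\log\mu)$ bits. The total time is $\mu^{1+o(1)}$.

*Only elements of $Z$ are reported.* As long as $u\notin Z$, the family $\mathcal S+\{u\}$ is matchable by Lemma 2. So $\mathcal S$ has representatives that avoid $u$, and (2) gives $1+x_u<L(x)\le\Gamma$.

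*All elements of $Z$ are reported.* When the steps stop, $g(X)\ge-\frac12c(\partial X)$ for every vertex set $X$. Integrating over the level sets of an arbitrary vector $\Delta$ yields
$$\langle g,\Delta\rangle\ge-\tfrac12\sum_{e=ab}c_e|\Delta_a-\Delta_b|.\tag{5}$$
Let $x^*_a=\Theta$ if $a$ is an element of $Z$ or a member contained in $Z$, and let $x^*_a=0$ otherwise. The slacks $s^*_e$ of $x^*$ are nonnegative, and $L(x^*)=2n$ because $Z$ is tight. Apply (5) to $\Delta=x^*-x$, extended by zero to the root and the unused vertices. This gives
$$2n-L(x)-\sum_ec_e(s_e^*-s_e)\ge-\tfrac12\sum_ec_e(s_e^*+s_e).$$
By (4), $c_e\le2\psi(s_e)$. Rearranging and using (1), we obtain
$$\sum_ec_es_e^*\le4n+3\sum_ec_es_e\le4n+6\Phi(x)\le8\Gamma.$$
For $u\in Z$, the term of the slack $s_e=1+x_u$ in the left sum is at least $\Theta/\bar s_e$. Hence $\bar s_e\ge\Theta/(8\Gamma)>\Gamma$, and $u$ has been reported. □

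### 4.2 Correctness and running time

**Theorem 2.** *Algorithm 1 outputs $K_{\rm htc}$ in half-trek mode and $K_{\rm cut}$ in cutset mode.*

*Proof.* The counter $t(v,y)$ is the number of edges $h\to y$ outside $K$ with $h\in\mathrm{htr}(v)$. So $(v,y)$ enters the queue exactly when $y$ becomes eligible for $v$. Let $Y_v\subseteq E_v(K)$ be the set of nodes $y$ for which $(v,y)$ has been processed. By Lemma 2, $\mathcal S_v$ is a maximal matchable subfamily of $\mathcal F(Y_v,\mathrm{pa}(v))$.

By Theorem 1, step 3(c) applies the chosen rule with $Y_v$ in place of $E_v(K)$. Before the first insertion in step 3(b), we have $\rho(Y_v,\mathrm{pa}(v))=0$ and there is no edge to add. Both rules are monotone in the set of eligible nodes, so every added edge is correct. At termination, $Y_v=E_v(K)$ for all $v$, so the rule yields no further edge. □

**Theorem 3** (Main theorem)**.** *For every mixed graph, $K_{\rm htc}$ and $K_{\rm cut}\supseteq K_{\rm edge}$ can be computed deterministically in time*
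$$n^{1+o(1)}(n+m_2)+\mathcal O(nm_1),$$
*which is at most $n^{3+o(1)}$. All parts of Algorithm 1 other than the tests in step 3(a) take time $n^{1+o(1)}(n+m_2)$.*

*Proof.* For each $v$, a graph search from $N_v$ computes $\mathrm{htr}(v)$ and all counters $t(v,\cdot)$ in time $\mathcal O(n+m_2)$. Each pair enters the queue at most once. Step 3(d) costs $\mathcal O(n)$ per identified edge. For step 3(c), we keep the numbers $|F_w\setminus Z_v|$. When $u$ enters $Z_v$, only those with $w\in\{u\}\cup\mathrm{pa}(u)$ change. All this takes time $\mathcal O(n(n+m_2))$.

The family $\mathcal S_v$ starts with $n-d_v$ members of total size at most $n+m_2$. It stays matchable, so it receives at most $d_v$ further members. Proposition 2 therefore applies with $\mu_v=\mathcal O(n+m_2+nd_v)$, and $\sum_v\mu_v=\mathcal O(n(n+m_2))$.

Finally, we perform each test by scanning $N_y$. This costs $\mathcal O(\sum_y|N_y|)=\mathcal O(n+m_1)$ for each $v$. □

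For a solved node $v$, the nodes $y$ accepted in step 3(b) form a witness set for the HTC, so the algorithm also supplies the data for the identifying formulas.

### 4.3 An elementary version

Briefs and Bläser set aside fast flow algorithms and fast matrix multiplication as impractical. Their bounds can be improved under this restriction as well.

**Corollary 1.** *Using only graph searches and augmenting paths, $K_{\rm htc}$ and $K_{\rm cut}$ can be computed deterministically in time $\mathcal O(m(n+m_2))$, which is $\mathcal O(n^2)$ for $m=\mathcal O(n)$. The set $K_{\rm htc}$ can also be computed in this way in time $\mathcal O(n^{3/2}m)\subseteq\mathcal O(n^{3.5})$.*

*Proof.* Keep representatives for $\mathcal S_v$, starting with $u$ for $F_u$. By Lemma 2, $u\notin Z_v$ exactly if some system of representatives avoids $u$. These are the elements reached by an alternating search from the unused elements. So one augmentation and one search handle an insertion in time $\mathcal O(m)$. There are $n$ initial searches and at most $\sum_vd_v=m_2$ insertions.

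In half-trek mode, Theorem 1 requires only the number $\nu(\mathcal F(Y_v,\mathrm{pa}(v)))$. We skip the tests and pass all members to the algorithm of Bosek et al. [2014]. For a bipartite graph with $\mathcal O(n)$ vertices and $\mathcal O(m)$ edges, in which the vertices of one side arrive with their edges, it maintains a maximum matching in total time $\mathcal O(\sqrt n\,m)$. We run one copy per node. □

### 4.4 Graphs with many bidirected edges

The number $m_1$ enters Theorem 3 only through the tests. Since $Z_v$ is known explicitly, the tests can be accelerated separately. Fix a constant $\gamma\le3$ larger than the exponent of matrix multiplication over $\mathbb Q$. One may take $\gamma=2.26$ [OpenAI, 2026, Pass, 2026].

**Theorem 4.** *The following bounds hold for any number of bidirected edges.*

- *(a) $K_{\rm htc}$ can be computed deterministically in time $n^{1+o(1)}m_2+\mathcal O(n^{(3+\gamma)/2})$.*
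- *(b) $K_{\rm htc}$ and $K_{\rm cut}$ can be computed in randomized time $\mathcal O(n^\gamma+n^{\gamma/2}m_2)$.*
- *(c) If $(V,D)$ is acyclic, both sets can be computed in randomized time $n^{1+o(1)}(n+m_2)+\mathcal O(m_2^2)$. This is $n^{2+o(1)}$ for $m_2=\mathcal O(n)$.*

*In (b) and (c), the output is always a subset of the correct set, and equals it with probability $1-\mathcal O(n^{-2})$.*

The proof is given in Appendix A.

## 5 Lower bounds

We call a graph *HTC-identifiable* if $K_{\rm htc}=D$. The reductions below show hardness of this decision problem for acyclic graphs. They apply equally to the edgewise rule and the cutset rule.

The Orthogonal Vectors problem asks whether two lists of $k$ vectors in $\{0,1\}^\ell$ contain a pair, one from each list, with disjoint supports. The Strong Exponential Time Hypothesis (SETH) rules out time $k^{2-\epsilon}\ell^{\mathcal O(1)}$ for every $\epsilon>0$ [Williams, 2005].

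**Theorem 5.** *Unless SETH fails, there is no $\epsilon>0$ such that HTC-identifiability of acyclic mixed graphs with $m_1+m_2\le n$ can be decided in time $\mathcal O(n^{2-\epsilon})$.*

*Proof.* Let the lists be $(x_i)$ and $(y_j)$. We may assume that no $y_j$ is zero. Append $\ell$ copies of the all-ones vector to the first list, which does not change the answer. Take a node $p$, a node $c_t$ for each coordinate, and nodes $a_i$ and $b_j$ for the vectors. The edges are:

- $p\to a_i$, $p\leftrightarrow a_i$ and $p\leftrightarrow b_j$ for all $i,j$;
- $c_t\leftrightarrow a_i$ if $x_i(t)=1$;
- $c_t\to b_j$ and $c_t\leftrightarrow b_j$ if $y_j(t)=1$.

Suppose that $x_i$ and $y_j$ are orthogonal. Then no parent of $b_j$ lies in $\mathrm{htr}(a_i)$, so $b_j$ is eligible for $a_i$. The half-trek $b_j\leftrightarrow p$ solves $a_i$. Next, $a_i\leftrightarrow p$ solves all other $a$-nodes. Finally, each $b$-node is solved by joining its parents to distinct all-ones nodes through bidirected edges. Thus $K_{\rm htc}=D$.

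Suppose that there is no orthogonal pair, and let $K=\emptyset$. A half-trek to $p$ comes from $p$, an $a$-node or a $b$-node. Each of these lies in $N_{a_i}$ or has a parent there, so none is eligible for $a_i$. A half-trek to a parent $c_t$ of $b_j$ comes from $c_t$, an $a$-node or a child of $c_t$. Each of these lies in $N_{b_j}$ or has a parent there. So $\rho(E_v(\emptyset),\mathrm{pa}(v))=0$ for all $v$, and $K_{\rm cut}=\emptyset$.

The graph has size $\mathcal O((k+\ell)\ell)$. Adding isolated nodes ensures $m_1+m_2\le n$ within the same size bound. □

**Theorem 6.** *Let $0<\epsilon\le\delta\le1$. If HTC-identifiability of acyclic mixed graphs with $m_2=\mathcal O(n^{1+\delta})$ can be decided in time $\mathcal O(n^{2+\delta-\epsilon})$, then a triangle in a graph with $k$ vertices can be detected in time $\mathcal O(k^{3-\epsilon})$.*

*Proof.* Split the vertices of the given graph into $\mathcal O(k^{1-\delta})$ groups of size at most $\lceil k^\delta\rceil$. For each group $J$, we construct a mixed graph that is HTC-identifiable exactly if some triangle meets $J$. Its nodes are $p$, $o$, three nodes $a_u,c_u,q_u$ for each vertex $u$, and a node $b_s$ for each $s\in J$. The edges are:

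- $a_u\to b_s\to c_u$ whenever $s\in J$ is adjacent to $u$;
- $p\to o$ and $p\leftrightarrow o$, and $c_u\to q_u$ and $c_u\leftrightarrow o$ for all $u$;
- a bidirected edge between $q_u$ and every other node, except $o$ and the nodes $a_t$ with $t$ adjacent to $u$.

The $b$-nodes and then the $c$-nodes are solved by trivial half-treks from their parents. If $t,s,u$ is a triangle with $s\in J$, then $a_t\to b_s\to c_u$ solves $q_u$. Now $q_u\leftrightarrow p$ solves $o$, and $o\leftrightarrow c_{u'}$ solves every $q_{u'}$.

If no triangle meets $J$, suppose that $K$ contains no edge into $o$ or a $q$-node. Half-treks to $p$ come from $p$, $o$ or a $q$-node, and none of these is eligible for $o$. The only nodes eligible for $q_u$ are the $a_t$ with $t$ adjacent to $u$. Their siblings are $q$-nodes, which have no children. So a half-trek from such an $a_t$ to $c_u$ would have the form $a_t\to b_s\to c_u$ and give a triangle. Hence even the cutset rule never adds an edge into $o$ or a $q$-node.

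Each instance has $\Theta(k)$ nodes and $\mathcal O(k^{1+\delta})$ directed edges, and is built in time $\mathcal O(k^2)$. Summing over the groups proves the claim. □

All known truly subcubic algorithms for triangle detection use fast matrix multiplication, and the problem is subcubically equivalent to Boolean matrix multiplication [Vassilevska Williams and Williams, 2018]. A polynomial improvement of the term $nm_2$ by other means, for unrestricted $m_1$, would therefore give a new kind of algorithm for that problem. Theorem 6 does not exclude a truly subcubic algorithm for dense graphs that uses fast matrix multiplication. Theorem 4(a) provides one for $m_2\le n^{2-\Omega(1)}$, and the remaining case is open.

## A Proof of Theorem 4

By Theorem 3, it suffices to implement the tests $N_y\subseteq Z_v$. For each $v$, we keep a snapshot $Z_v^0$ of an earlier value of $Z_v$, and a list of the *pending* elements $Z_v\setminus Z_v^0$.

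### A.1 Deterministic tests

For part (a), we store all numbers $|N_y\setminus Z_v^0|$. They are the entries of one product of two $n\times n$ zero-one matrices. A test compares this entry with the number of pending elements of $v$ that lie in $N_y$.

In half-trek mode, the sequence of queued pairs splits into at most $2n$ consecutive groups, each with a common second entry $y$. One group for $y$ arises in step 2, and another when $y$ is solved. Before processing a group, we check whether more than $\tau$ elements are pending in total. If so, we renew all snapshots and recompute the product.

Within a group, each $v$ occurs at most once, and $Z_v$ changes only after its own test. So the tests of a group cost $\mathcal O(n+\tau)$. The sets $Z_v$ only grow, so there are at most $1+n^2/\tau$ products. The choice $\tau=n^{(1+\gamma)/2}$ gives total time $\mathcal O(n^{(3+\gamma)/2})$.

### A.2 Randomized tests

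For parts (b) and (c), we work over $\mathbb F_p$ for a prime $n^6<p\le2n^6$, found by random sampling. Replace the indeterminates in $\Lambda$ by independent uniform field elements. Let $R$ and $\Xi$ be matrices whose entries at the positions $(y,u)$ with $u\in N_y$ are further independent uniform elements, and whose other entries are zero. If $I-\Lambda$ is singular, we stop and output $\emptyset$. Otherwise let $G=(I-\Lambda)^{-1}$, and precompute $RG$.

Fix a node $v$ and write $P=\mathrm{pa}(v)$ and $d=d_v$. We may assume $d\ge1$. A *certificate* for the snapshot $Z_v^0$ is a vector $\beta$ with at most $2d$ nonzero entries such that $z=G\beta$ vanishes on $Z_v^0$. It is *good* if $z$ has no other zero entry. Given a certificate, we evaluate
$$(RG)_y\,\beta-\sum_{u\in Z_v\setminus Z_v^0}R_{y,u}z_u=\sum_{u\in N_y\setminus Z_v}R_{y,u}z_u\tag{6}$$
by its left side, and answer $N_y\not\subseteq Z_v$ exactly if the value is nonzero.

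This answer is always correct when it is given. An error can therefore only cause an eligible node to be ignored. The families stay matchable, and the output is a subset of the correct set. If the certificate is good and independent of $R$, the test errs with probability at most $1/p$.

**Certificates for part (b).** We compute $G$, $RG$ and $\Xi G$ in time $\mathcal O(n^\gamma)$. When a snapshot is taken, let $Y$ be the set of nodes $y$ for which $N_y$ has been inserted into $\mathcal S_v$. Consider the rows $(I-\Lambda)_u$ for $u\notin P$ and $\Xi_y$ for $y\in Y$. Before the substitution of random values, their supports are the members of $\mathcal S_v$.

Multiplication by $G$ shows that these rows are independent exactly if $(\Xi G)_{Y,P}$ has full row rank. It also shows that their common kernel consists of the vectors $G\beta$ with $\beta$ supported on $P$ and $(\Xi G)_{Y,P}\beta_P=0$. As $|Y|\le d$, we can check the rank and sample such a $\beta$ uniformly in time $\mathcal O(d^\gamma)$ [Ibarra et al., 1982].

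If the rank check fails, we stop and output the current $K$. Otherwise, the rows of the $|Z_v^0|$ members contained in the tight set $Z_v^0$ form an invertible block. So $G\beta$ vanishes on $Z_v^0$, and $\beta$ is a certificate.

Rows whose nonzero entries are algebraically independent are linearly independent exactly if their supports are matchable [Edmonds, 1967]. By scaling, the same holds when one entry of a row is fixed to $1$. Hence our rows are independent before the substitution. By Lemma 2, they remain so when any one unit row $e_u$ with $u\notin Z_v^0$ is added.

Each of these at most $n+1$ statements is witnessed by a nonzero minor of degree at most $n$. By the Schwartz–Zippel lemma, all of them survive the substitution except with probability $\mathcal O(n^2/p)$. In that case, $z_u$ is uniformly distributed for every $u\notin Z_v^0$. So we obtain a good certificate with probability $1-\mathcal O(n^2/p)$.

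We renew the snapshot whenever more than $\tau=d^{\gamma/2}$ elements are pending. The first certificate has $Y=\emptyset$ and costs $\mathcal O(d)$. The at most $n/\tau$ later ones cost $\mathcal O(nd^{\gamma/2})$ together. When $u$ becomes pending, we compute $z_u=G_u\beta$ in time $\mathcal O(d)$. Each of the at most $n$ tests costs $\mathcal O(d+\tau)$. Summing over all nodes gives
$$\mathcal O\Bigl(n\sum_vd_v^{\gamma/2}\Bigr)\subseteq\mathcal O(n^{\gamma/2}m_2).$$

**Certificates for part (c).** In an acyclic graph, the equation $RG=R+(RG)\Lambda$ yields the columns of $RG$ in topological order, in time $\mathcal O(n(n+m_2))$. We renew the snapshot after every insertion in step 3(b), so nothing is pending. Write $Z=Z_v$. In reverse topological order, set
$$z_u=\begin{cases}0&\text{if }u\in Z,\\ 1&\text{if }u\in P\setminus Z,\\ \sum_{c\in\mathrm{ch}(u)}\lambda_{u,c}z_c&\text{otherwise,}\end{cases}$$
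and let $\beta=(I-\Lambda)z$. This takes time $\mathcal O(n+m_2)$.

We have $\beta_u=0$ if $u\notin P\cup Z$, and also if $F_u\subseteq Z$. The tight set $Z$ contains $|Z|$ members of $\mathcal S_v$, and at most $d$ of them were inserted in step 3(b). So all but at most $d$ elements $u\in Z$ satisfy $F_u\subseteq Z$. Hence $\beta$ has at most $2d$ nonzero entries and is a certificate.

Every $u\notin P\cup Z$ has a child outside $Z$, since otherwise $Z\cup\{u\}$ would be tight. By induction, each $z_u$ with $u\notin Z$ is the value of a nonzero polynomial in the entries of $\Lambda$ of degree less than $n$. The certificate is therefore good with probability $1-\mathcal O(n^2/p)$.

There are at most $n+m_2$ certificates in all, which cost $\mathcal O((n+m_2)^2)$. The tests cost $\mathcal O(n\sum_v(1+d_v))=\mathcal O(n(n+m_2))$.

### A.3 Error estimation

As in Briefs and Bläser [2026], we compare with the ideal run in which every test is answered correctly. Its tests and snapshots depend only on the input, so its certificates are independent of $R$. It uses $\mathcal O(n^2)$ certificates and at most $n^2$ tests.

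The matrix $I-\Lambda$ is singular with probability at most $n/p$. By the union bound, with probability $1-\mathcal O(n^4/p)=1-\mathcal O(n^{-2})$, this matrix is invertible, all certificates of the ideal run exist and are good, and (6) gives the correct answer in all its tests. In this event, the actual run coincides with the ideal run step by step. This completes the proof of Theorem 4. □
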